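# Approximating the Optimal Randomized Competitive Ratio of Proportional Knapsack with Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized algorithms for the proportional online knapsack problem with removal against an oblivious adversary. The optimal competitive ratio is known to lie between roughly 1.27 and 10/7. We show that it can be computed to any precision. For every $\varepsilon>0$, we give a finite linear program whose value is within $\varepsilon$ of this ratio, and an online algorithm that is within $\varepsilon$ of optimal and uses a number of random bits depending only on $\varepsilon$. We also show that the entire randomized trade-off between consistency and robustness, optimized over all kinds of predictions, can be computed and attained to any precision. The main step is a proof that instances of explicitly bounded length are almost as hard as arbitrary ones. The programs are too large to solve in practice, and we derive no new numerical bound.

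**Keywords and phrases** Online computation, knapsack problem, randomization, predictions, competitive-ratio approximation scheme

## 1 Introduction

In the proportional knapsack problem, we select items of maximum total weight subject to a capacity of 1. In the online version with removal, the items arrive one by one. An algorithm may pack the current item and discard packed ones, but a rejected or discarded item is lost for good.

The deterministic competitive ratio of this problem has been known since 2002 [9], while the randomized one is open. Gehnen, Güven, Hächler, Komm, and Královič [5] obtained the best lower bound from a linear program (LP) in which the algorithm takes a single decision, and they gave evidence that a single decision cannot yield more. They ask for the true ratio and for the true randomized trade-off in the presence of predictions. We prove that their LP, once extended to a bounded number of decisions, determines both to any precision.

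The obstacle is that the capacity is a hard constraint, so that arbitrarily small differences in weight matter. For example, an item of weight about $2/3$ and a pair of items of weight about $1/3$ may be undercut in turns by slightly lighter copies. This can happen any number of times before a last item arrives that fits only with the currently lighter alternative. Rounding to a fixed grid erases this information. Nor can we simply cut the input into pieces and restart, because an item from the first piece may be needed at the very end.

### 1.1 Preliminaries

An *instance* $I=(x_1,\dots,x_n)$ is a sequence of items with weights in $(0,1]$. We write $x_i$ for both the item and its weight, and we distinguish equal items by their position. A set $S$ *fits* if its weight $w(S)$ is at most 1, and $\mathrm{opt}(I)$ is the largest weight of a fitting subset of $I$. Concatenation is written $IJ$, and $I_{\le t}$ is the part of $I$ that has arrived by step $t$. A *run* is a contiguous subsequence.

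A deterministic online algorithm assigns to every instance $I$ a fitting set $A(I)\subseteq I$ such that $A(Ix)\subseteq A(I)\cup\{x\}$. In particular, it is not told when the input ends. A randomized algorithm is a probability distribution over deterministic ones. Its *fill ratio* on $I$ is
$$\mathrm{fill}(A,I)=\frac{\mathbb E[w(A(I))]}{\mathrm{opt}(I)},$$
and we set $\mathrm{fill}(A,\emptyset)=1$. Its competitive ratio is $1/\inf_I\mathrm{fill}(A,I)$. Let $c^*$ be the infimum of the competitive ratios of all randomized algorithms.

An algorithm *with predictions* receives additional information that may be wrong. It *attains* $(\alpha,\beta)\in[0,1]^2$ if its fill ratio is at least $\alpha$ whenever the prediction is correct and at least $\beta$ in any case. Its consistency is then $1/\alpha$ and its robustness is $1/\beta$. Negative values of $\alpha$ or $\beta$ are read as 0.

We call $(\alpha,\beta)$ *achievable for* an instance $P$ if some randomized algorithm has fill ratio at least $\alpha$ on $P$ and at least $\beta$ on all instances. Let $\mathcal R$ be the set of pairs that are achievable for every $P$. Then $\mathcal R$ is exactly the set of pairs that can be attained with some kind of prediction. For one direction, hard-wire the correct prediction for $P$. For the other, let the prediction be the instance itself.

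Throughout, $m\ge100$ is an integer, $\varepsilon=1/m$, and $N=m^3$. Since fill ratios are at most 1, multiplying one by $1-\varepsilon$ costs at most $\varepsilon$. Statements about computation assume rational weights.

### 1.2 Related Work

Iwama and Taketomi [9] proved that the deterministic ratio is the golden ratio. Han et al. [7] showed $5/4\le c^*\le10/7$, and Gehnen et al. [5] raised the lower bound to roughly 1.26958. The latter also determined the deterministic trade-off between consistency and robustness. For randomized algorithms, they showed that consistency below $c\le5/4$ forces robustness at least $c/(2\sqrt{c-1})$, and they attained the pairs $(0.7+0.3p,\,0.7-0.7p)$ for $0\le p<1$. Böckenhauer et al. [1] showed that constant advice suffices for a ratio arbitrarily close to 1. Fotakis et al. [4] recently studied deterministic algorithms with recourse and bounded weights.

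*Competitive-ratio approximation schemes* were introduced by Günther et al. [6] for scheduling. Mömke [12] gave one for the $k$-server problem in fixed finite metrics. LPs for randomized online algorithms go back at least to Lund and Reingold [11], and Lhomme et al. [10] proved that such LPs converge for online bin stretching. These schemes and convergence proofs rely on a finite state space or on the fact that rounding changes the cost only slightly. Neither is available here.

We borrow several tools. Keeping the lightest items of narrow weight classes is standard and appears, for instance, in [1]. Lemma 2 is the test-point argument of Ferrante and Rackoff [2]. Our phases resemble those used for paging [3], and Mömke [12] also combines restarts with an induction on the number of distinct requests. To our knowledge, the two compression results, Lemmas 4 and 7, are new.

### 1.3 Contribution

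In Section 2, we define the LPs and give two preparatory reductions.

In Section 3, we turn any algorithm for instances of a certain bounded length into an almost equally good algorithm for all instances. This yields an approximation scheme for $c^*$ (Theorem 3). It follows that $c^*$ is computable, that the LP method gives lower bounds arbitrarily close to $c^*$ at an explicit rate, and that constantly many random bits suffice for any fixed precision.

In Section 4, we show that predicted instances of bounded length are almost the hardest ones. Consequently, a computable polygon approximates the whole region $\mathcal R$ (Theorem 6). The corresponding algorithms, which are given a predicted instance, match any algorithm with any kind of prediction up to an arbitrarily small loss.

## 2 A Family of Finite Linear Programs

Let $\mathcal I(n,D)$ be the finite set of instances with at most $n$ items whose weights are fractions with denominator at most $D$. Let $\mathbf B$ have a row for each $I\in\mathcal I(n,D)$ and a column for each deterministic online algorithm $A$ on these instances, with entry $\mathrm{fill}(A,I)$. As in [5], the value $c_{n,D}$ of the LP
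$$\min\ \mathbf 1^\top\mathbf x,\qquad \mathbf B\mathbf x\ge\mathbf 1,\qquad \mathbf x\ge\mathbf 0 \tag{1}$$
is the best randomized ratio on $\mathcal I(n,D)$. Hence $c_{n,D}\le c^*$.

For $h\le n$, let $\mathcal R_{h,n,D}$ be the set of all $(\alpha,\beta)\in[0,1]^2$ such that, for every $P\in\mathcal I(h,D)$, the system
$$(\mathbf B\mathbf p)_P\ge\alpha,\qquad \mathbf B\mathbf p\ge\beta\mathbf 1,\qquad \mathbf 1^\top\mathbf p=1,\qquad \mathbf p\ge\mathbf 0 \tag{2}$$
has a solution. This set is a computable convex polygon, and it contains $\mathcal R$.

### 2.1 Filtering the Input

An item is *tiny* if its weight is at most $\varepsilon$, and an instance without tiny items is *coarse*. Let $I^\circ$ be $I$ without its tiny items. The other items fall into the *classes* $(j\varepsilon^2,(j+1)\varepsilon^2]$ with $m\le j<m^2$. Two weights in the same class differ by a factor of at most $1/(1-\varepsilon)$. A fitting set contains fewer than $m$ items that are not tiny.

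We reserve $m$ *colors* for each class, so there are at most $N$ colors. The *current* item of a color is the last item that received it. An arriving item that is not tiny is treated as follows.

- If its class has an unused color, it receives such a color.
- Otherwise, if it is lighter than the heaviest current item of its class, it receives the color of that item.
- Otherwise, it stays uncolored.

The current items of a class are thus the $m$ lightest ones seen so far, or all of them if there are fewer. Moreover, *a later item of the same color is in the same class and is no heavier.*

Let $\bar I$ be the subsequence of colored items. We call $I$ *filtered* if $\bar I=I$. Uncolored items do not affect the coloring, so $\bar I$ and its prefixes are filtered. A subsequence of a run $X$ of colored items is *complete for $X$* if it contains the last item in $X$ of every color that occurs in $X$.

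▶ **Lemma 1.**

(a) *If $J$ is complete for $\bar I$, then $\mathrm{opt}(JZ)\ge(1-\varepsilon)\,\mathrm{opt}(I^\circ Z)$ for every sequence $Z$.*

(b) *Every algorithm $A$ for filtered instances yields an algorithm $A^+$ with $\mathrm{fill}(A^+,I)\ge\mathrm{fill}(A,\bar I)-2\varepsilon$ for all $I$.*

**Proof.** (a) Take an optimal solution for $I^\circ Z$. In each class, exchange its items from $I^\circ$ for equally many lightest items of $I^\circ$ in that class. These are current and therefore belong to $J$. The new set fits, and it retains at least a fraction $1-\varepsilon$ of the weight.

(b) The algorithm $A^+$ runs $A$ on the colored items and also holds all tiny items. If this set ever fails to fit, $A^+$ drops tiny items one at a time until it fits, and it then keeps the result forever. In this case, its profit exceeds $1-\varepsilon$.

Otherwise, let $s$ be the total weight of the tiny items. The profit is $w(A(\bar I))+s$, while $\mathrm{opt}(I)\le\mathrm{opt}(I^\circ)+s$. If $I^\circ$ is empty, $A^+$ is optimal. If not, every outcome has a fill ratio of at least $(1-\varepsilon)\,w(A(\bar I))/\mathrm{opt}(I^\circ)$ in both cases. The claim follows from (a) with $J=\bar I$ and $Z=\emptyset$. ◀

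### 2.2 Rounding Short Instances

Instances of bounded length can be rounded without changing which sets fit.

▶ **Lemma 2.** *Let $D(n)=(2m^2)^{2^{n+1}}$. There is a computable map from coarse instances $J=(x_i)$ with at most $n$ items to instances $\tilde J=(y_i)\in\mathcal I(n,D(n))$ with the following properties. Each $y_i$ depends only on $x_1,\dots,x_i$ and is in the class of $x_i$, and the same sets of positions fit in $J$ and in $\tilde J$.*

*Consequently, a randomized algorithm $A$ on $\mathcal I(n,D(n))$ yields an algorithm $\pi$ on these coarse instances with $\mathrm{fill}(\pi,J)\ge\mathrm{fill}(A,\tilde J)-2\varepsilon$.*

**Proof.** Let $R_n=m^2$ and $R_{t-1}=2R_t^2$. After step $t$, we maintain that
$$\operatorname{sign}\Big(a_0+\sum_{i\le t}a_ix_i\Big)=\operatorname{sign}\Big(a_0+\sum_{i\le t}a_iy_i\Big)\quad\text{for all integers }|a_i|\le R_t. \tag{3}$$
This is trivial for $t=0$.

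In step $t$, consider the breakpoints $-(a_0+\sum_{i<t}a_ix_i)/a_t$ with $|a_i|\le R_t$ and $a_t\ge1$. They include 0 and 1. Comparing two of them amounts to finding the sign of a form with coefficients of absolute value at most $2R_t^2$. By (3) for $t-1$, the corresponding breakpoints formed from the $y_i$ are ordered in the same way. If $x_t$ is a breakpoint, let $y_t$ be the corresponding one. Otherwise, let $y_t$ be the midpoint of the breakpoints that correspond to the two neighbors of $x_t$. This establishes (3) for $t$.

The common denominator grows by a factor of at most $2R_t^2$ in step $t$. Since $R_t=\frac12(2m^2)^{2^{n-t}}$, it stays below $D(n)$. The forms $m^2x_t-j$ and $\sum_{i\in S}x_i-1$ are covered by (3), which gives the stated properties.

Finally, $\pi$ holds the positions that $A$ holds on $\tilde J$. We lose a factor $1-\varepsilon$ in the profit and another one in the optimum. ◀

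## 3 An Approximation Scheme for Randomized Algorithms

Our first main result is the following.

▶ **Theorem 3.** *Given $m\ge100$ and $\varepsilon=1/m$, one can compute a number $n\le2^{2^{O(m^3)}}$ and a randomized online algorithm whose competitive ratio $c$ satisfies*
$$c_{n,D(n)}\ \le\ c^*\ \le\ c\ \le\ c_{n,D(n)}+22\varepsilon .$$
*The number of random bits used by the algorithm depends only on $\varepsilon$. For fixed $\varepsilon$, the algorithm runs in polynomial time.*

We run an algorithm for short instances on a short subsequence of the input, and we regularly rewind it to an earlier checkpoint. After rewinding, it may want items that we no longer hold. If their colors keep recurring, later items can take their place. The other items cannot be recovered. We therefore protect them, and we move the checkpoint only if the simulated algorithm drops one of them with noticeable probability. This can happen only a bounded number of times.

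### 3.1 Targets, Policies, and Phases

The input is filtered for the rest of this subsection and the next.

**Targets.** In every step $t$, the simulation names a *target* $T_t$. This is a fitting set of items that have arrived so far, possibly including items discarded long ago. The knapsack contains at most one *representative* for each target item, and it is updated as follows.

- Items that stay in the target keep their representatives. Representatives of items that leave the target are removed. Items that enter the target have none at first.
- If $x_t\in T_t$, then $x_t$ represents itself. Otherwise, $x_t$ becomes the representative of the earliest unrepresented target item of its color. If there is no such item, $x_t$ is rejected.

Representatives are distinct, and each is the item itself or a later item of the same color. They therefore fit, and we have a valid online algorithm. If every target item is represented, the knapsack has weight at least $(1-\varepsilon)w(T_t)$.

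**Policies.** Let $O$ be a set of items that have already arrived, which we call *old*. A *policy over $O$* is a random map $\pi$ that assigns a fitting set $\pi(J)\subseteq O\cup J$ to every coarse sequence $J$ of further items, such that $\pi(Jx)\subseteq\pi(J)\cup\{x\}$. An old item that a policy drops never returns when $J$ is extended.

**Phases.** Let $X$ be a run with at most $k\ge1$ colors. We cut $X$ from the left into *phases*. A phase ends with the item that brings its number of colors to $k$. This is its *closing item*, and the rest of the phase is its *body*. The last phase may be unfinished and then has only a body. Every body has at most $k-1$ colors, and every finished phase contains all colors of $X$.

Given $M>m$ and a *shift* $s\in\{0,\dots,M-1\}$, phase number $r=0,1,\dots$ is *idle* if $(r+s)\bmod M<m$. An *epoch* is a maximal run of phases that are not idle. An epoch has fewer than $M$ phases, and consecutive epochs are separated by $m$ finished idle phases.

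A step is *spoiled* if its phase or the preceding phase is idle. Each step is spoiled for at most $m+1$ shifts. Since finished phases contain all colors, we have the following fact.

**(C)** Suppose that a subsequence of $X_{\le t}$ contains a complete subsequence for the current phase up to step $t$, and one for the preceding phase if there is one. Then it is complete for $X_{\le t}$.

### 3.2 The Simulation

▶ **Lemma 4.** *For all $k\ge0$ and $0<\eta\le1$, there are a number $L(k,\eta)$ and a finite set $\Omega(k,\eta)$ of offsets with the following property.*

*Let $\pi$ be a policy over $O$ and let $\omega\in\Omega(k,\eta)$. There is an online procedure that reads a run $X$ with at most $k$ colors, arriving after $O$. It starts with $J_0=\emptyset$ and $T_0=\pi(\emptyset)$, and in step $t$ it outputs a subsequence $J_t$ of $X_{\le t}$ and a target $T_t$ such that:*

1. *$|J_t|\le L(k,\eta)$, and $J_t$ depends on the distribution of $\pi$ but not on its outcome.*
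2. *$\pi(J_t)\cap O\subseteq T_t\cap O\subseteq T_{t-1}\cap O$.*
3. *For all $X$ and $t$, all but an $\eta$-fraction of the offsets are* good*, and goodness does not depend on $\pi$ or $O$. If $\omega$ is good, then $J_t$ is complete for $X_{\le t}$, and step $t$* succeeds *with probability at least $1-\eta$. Success means that $T_t=\pi(J_t)$ and that all items of $T_t\setminus O$ are represented, no matter which old items were represented at the start.*

**Proof.** We use induction on $k$. For $k=0$, the run is empty, and we take $L=0$ and a single offset.

For $k\ge1$, let $M$ be the least power of two with $M\ge2(m+1)/\eta$, and let $\eta'=\eta/(2M)$. Define
$$\Omega(k,\eta)=\{0,\dots,M-1\}\times\Omega(k-1,\eta'),$$
$$L(k,\eta)=(2m/\eta+1)\,M\,\big(L(k-1,\eta')+1\big).$$
Fix $\omega=(s,\omega')$ and form epochs with shift $s$. The procedure stores a *checkpoint* $C$, which is a subsequence of $X$ and is initially empty. In every step of an idle phase, it outputs $J_t=C$ and $T_t=\pi(C)$.

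*Protecting old items.* At the start of an epoch, let $K=\pi(C)\cap O$, which is a random set. For a sequence $J$, let
$$p(J)=\Pr[K\not\subseteq\pi(CJ)].$$
This probability does not decrease when $J$ is extended. Define $\pi'(J)=K$ if $J$ has a prefix $J'$, possibly $J$ itself, with $p(J')\le\eta/2$ and $K\not\subseteq\pi(CJ')$. Otherwise, let $\pi'(J)=\pi(CJ)$.

Once the first case applies, it applies to all extensions. Immediately before it applies for the first time, $\pi'$ holds a superset of $K$. Thus $\pi'$ is a policy over $O\cup C$, and $\pi'(\emptyset)=\pi(C)$. For every $J$, we have
$$\Pr[\pi'(J)\ne\pi(CJ)]\le\eta/2, \tag{4}$$
$$\pi(CJ)\cap O\subseteq\pi'(J)\cap O, \tag{5}$$
$$\pi'(J)\cap O=K\quad\text{if }p(J)\le\eta/2. \tag{6}$$
For (4), consider the longest prefix $J'$ of $J$ with $p(J')\le\eta/2$. The first case applies to $J$ only if $K\not\subseteq\pi(CJ')$. Statements (5) and (6) follow from the definition and from $\pi(CJ)\cap O\subseteq K$.

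*Running an epoch.* We build a subsequence $E$ of the epoch, starting with $E=\emptyset$. At the start of each phase, the target is $\pi'(E)$.

On the body of the phase, we run the procedure for $(k-1,\eta')$ with offset $\omega'$. Its policy is $J\mapsto\pi'(EJ)$, which is a policy over $O\cup C\cup E$. Whenever it outputs $J'$ and $T$, we output $J_t=CEJ'$ and $T_t=T$. When the closing item $x$ arrives, we append the last $J'$ and then $x$ to $E$, and we output $J_t=CE$ and $T_t=\pi'(E)$.

After the epoch, we replace $C$ by $CE$ if $p(E)>\eta/2$. Otherwise, $C$ remains unchanged.

*Property 1.* The sequences $C$ and $E$ depend only on the input, the offset, and the distribution of $\pi$. The expectation of $|\pi(C)\cap O|$ is initially less than $m$, and it decreases by more than $\eta/2$ whenever $C$ is extended. So $C$ is extended at most $2m/\eta$ times. Each epoch contributes at most $M(L(k-1,\eta')+1)$ items.

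*Property 2.* Inside a body, this follows by induction and from (5). At a closing item, the old items of the new target belong to the set that $\pi'$ held at the end of the body. By induction, they belong to the previous target, and (5) gives the other inclusion.

When an epoch ends, the target changes from $\pi'(E)$ to the set that $\pi$ holds at the checkpoint. No old item enters the target. This follows from (5) if the checkpoint was extended and from (6) if it was not. During idle phases, nothing changes.

*Property 3.* Call $(s,\omega')$ good if step $t$ is not spoiled and, for each body of the current epoch, $\omega'$ is good for the last step of that body up to time $t$. This condition does not involve $\pi$ or $O$. The fraction of offsets that are not good is at most $(m+1)/M+M\eta'\le\eta$. For a good offset, $J_t$ is complete by induction and (C).

Fix a good offset. All subsequences are then fixed, and each recursive call of the current epoch succeeds at its last step up to time $t$ with probability at least $1-\eta'$. By (4) and the union bound, the following holds with probability at least $1-M\eta'-\eta/2=1-\eta$: all these calls succeed, and $\pi'$ agrees with $\pi$ on the sequence simulated at time $t$. In this event, $T_t=\pi(J_t)$.

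It remains to check the representatives. At the start of the epoch, all items of $\pi(C)\setminus O$ are represented. This is trivial if $C$ is empty. Otherwise, the epoch is preceded by $m$ idle phases with the constant target $\pi(C)$. For every color of $X$, each of these phases supplies a representative for a target item of that color, as long as one is missing. The target has fewer than $m$ items, so $m$ phases suffice.

Now assume that all target items outside $O$ are represented at the start of a phase. By Property 2 for the recursive call, each earlier item that is still in the target has been in it throughout, and so it has kept its representative. By the success of the call, the target items from the body are represented as well, and the target is the set held by $\pi'$. The closing step can add only the closing item, which represents itself. The claim follows by induction over the phases. ◀

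Let $L=L(N,\varepsilon)$. Since $\eta'>\eta^2/(8m+8)$, we have $L\le2^{2^{O(m^3)}}$. Moreover, $|\Omega(N,\varepsilon)|$ is a power of two.

### 3.3 From Short Instances to All Instances

The parameter $h$ in the next lemma is needed in Section 4.

▶ **Lemma 5.** *Let $h\ge0$, and let $\pi$ be a randomized algorithm with fill ratio at least $\beta$ on all coarse instances with at most $h+L$ items. Then there is a randomized algorithm $A$ such that*

- *$\mathrm{fill}(A,I)\ge\beta-6\varepsilon$ for all $I$, and*
- *$\mathrm{fill}(A,I)\ge\mathrm{fill}(\pi,\bar I)-2\varepsilon$ whenever $\bar I$ has at most $h$ items.*

*Apart from the outcome of $\pi$, the only randomness used by $A$ is a uniform element of $\Omega(N,\varepsilon)$.*

**Proof.** Extend $\pi$ to longer instances by rejecting all further items. On a filtered instance $X$, follow $\pi$ for the first $h$ items, and let $O$ be the sequence of these items. On the rest of $X$, apply Lemma 4 with $k=N$, $\eta=\varepsilon$, a uniform offset, and the policy $J\mapsto\pi(OJ)$. By Property 2, the target items in $O$ always represent themselves.

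Suppose that $X$ has more than $h$ items and that the offset is good for the last step $t$. Then $OJ_t$ is complete for $X$, has at most $h+L$ items, and does not depend on the outcome of $\pi$. By Lemma 1(a),
$$\mathbb E[w(\pi(OJ_t))]\ge\beta(1-\varepsilon)\,\mathrm{opt}(X).$$
The outcomes in which step $t$ does not succeed contribute at most $\varepsilon\,\mathrm{opt}(X)$ to this expectation. In all other outcomes, the knapsack has weight at least $(1-\varepsilon)\,w(\pi(OJ_t))$.

The offset is good with probability at least $1-\varepsilon$, so the fill ratio on $X$ is at least $\beta-4\varepsilon$. Lemma 1(b) completes the proof. ◀

**Proof of Theorem 3.** Let $n=\lceil L\rceil$ and $f=1/c_{n,D(n)}$. Normalizing an optimal solution of (1) gives a distribution over finitely many deterministic algorithms with fill ratio at least $f$ on $\mathcal I(n,D(n))$. We round its probabilities to multiples of $2^{-b}$, where $2^b$ is at least $m$ times the number of these algorithms. This costs at most $\varepsilon$.

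Lemma 2 and Lemma 5 with $h=0$ now give an algorithm with fill ratio at least $f-9\varepsilon$ on all instances. We have $f\ge1/c^*\ge0.7$ by [7], and $\varepsilon\le0.01$. Hence
$$\frac1{f-9\varepsilon}-\frac1f\le\frac{9\varepsilon}{0.7\cdot0.61}\le22\varepsilon .$$

The algorithm uses $b+\log_2|\Omega(N,\varepsilon)|$ random bits. It can compute the probabilities $p(J)$ exactly by enumerating all $2^b$ outcomes. Apart from handling the tiny items, each step takes a number of arithmetic operations that is bounded in terms of $\varepsilon$. ◀

## 4 Online Algorithms with Predictions

We now prove the corresponding result for the trade-off between consistency and robustness.

▶ **Theorem 6.** *Given $m\ge100$ and $\varepsilon=1/m$, one can compute $h\le2^{O(m^6)}$ and $n=h+\lceil L\rceil$ such that $\mathcal R\subseteq\mathcal R_{h,n,D(n)}$ and*
$$(\alpha,\beta)\in\mathcal R_{h,n,D(n)}\quad\Longrightarrow\quad(\alpha-14\varepsilon,\ \beta-14\varepsilon)\in\mathcal R .$$
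*For every rational pair $(\alpha,\beta)$ in this polygon, there is a computable algorithm that receives a predicted instance and attains $(\alpha-22\varepsilon,\ \beta-22\varepsilon)$.*

Lemma 5 handles long deviations from a prediction, but the predicted instance may itself be long. We cannot shorten it with Lemma 4. The subsequence chosen there depends on the simulated algorithm, which in turn would depend on the shortened prediction. Instead, we shorten the adversary's strategy.

### 4.1 Shortening a Known Sequence

Fix a filtered instance $P$, and identify its items with its time steps. A set $S$ *replaces* a set $T$ if there is a bijection from $T$ to $S$ that maps every item to itself or to a later item of the same color. It replaces $T$ *outside $O$* if the bijection also fixes the items in $O$. Both relations are transitive.

Suppose that we are given *rewards* $r_t(S)\in[0,1]$ for all steps $t$ and all fitting sets $S\subseteq P_{\le t}$. We assume that they are *monotone*, that is, $r_t(S)\ge r_t(T)$ whenever $S$ replaces $T$.

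A *path* from a fitting set $K$ through a subsequence $J$ is a sequence of fitting sets $(S_t)_{t\in J}$. Each $S_t$ is contained in the preceding set together with item $t$, and the set preceding the first one is $K$. For nonnegative *masses* $\rho_t$, the *value* of the path is $\sum_t\rho_tr_t(S_t)$.

If $K'$ replaces $K$ and both sets arrive before $J$, we can *copy* a path from $K$ to one from $K'$ by substituting the items. Every set of the copy replaces the original set, so the value does not decrease.

For a parameter $h\ge1$, let $H(0,\eta)=0$ and
$$H(k,\eta)=(8m/\eta+2)\,q\,M\,\big(H(k-1,\eta/4)+1\big),$$
where now $M=\lceil8(m+1)/\eta\rceil$ and $q=\lceil8m\log_2(h+1)/\eta^2\rceil$. Then $H(N,\varepsilon)\le(2^{O(N)}\log_2(h+1))^N$. We can therefore compute some $h\le2^{O(N^2)}$ with $H(N,\varepsilon)\le h$, and we fix it from now on.

▶ **Lemma 7.** *Let $0<\eta\le1$, let $X$ be a run of $P$ with at most $k$ colors, and let $O$ be a set of items before $X$ with $|O|+H(k,\eta)\le h$. Let $\rho$ be masses on $X$ with total $R$. Then there are a subsequence $J$ of $X$ with $|J|\le H(k,\eta)$ and masses $\rho'$ on $J$ with total in $[(1-\eta)R,R]$ such that:*

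1. *$J$ is complete for $X$, and $J_{\le t}$ is complete for $X_{\le t}$ whenever $\rho'_t>0$.*
2. *For every path through $J$ from a set $K\subseteq O$, say with $\rho'$-value $V$ and last set $T$, there is a path through $X$ from $K$ with $\rho$-value at least $V-\eta R$ whose last set replaces $T$ outside $O$.*

**Proof.** We use induction on $k$. If $X$ is empty, and in particular if $k=0$, there is nothing to prove. We again call the items of $O$ old.

*Choosing the shift.* At least $M/2$ shifts do not spoil the last step of $X$. Averaged over these shifts, the spoiled steps have mass at most $2(m+1)R/M\le\eta R/4$. Fix one of them for which this bound holds, and set the masses of all spoiled steps to zero. This can only lower the values of paths through $X$. Let $R_e$ be the remaining mass of epoch $e$. Note that $X$ ends within an epoch.

*Grouping the epochs.* Let $\delta=\eta R/(4m)$. The last epoch forms a group by itself. We cut the other epochs greedily into maximal groups of consecutive epochs, such that each group is a single epoch or has mass at most $\delta$. Any two adjacent ones of these groups have a combined mass above $\delta$. Hence there are at most $8m/\eta+2$ groups in total.

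*Selecting epochs.* An epoch that forms a group by itself is selected, with multiplier $\lambda_e=1$. Now consider a group $G$ of several epochs, with mass $R_G$. If $R_G=0$, we select none of them.

Otherwise, for a fitting set $K'\subseteq O$, let $v_e(K')\in[0,R_e]$ be the maximum value of a path through $e$ with the following two properties:

- It starts from a fitting set $K'\cup U$, where $U$ consists of items from earlier epochs of $X$.
- It holds $K'$ throughout.

Draw $q$ epochs of $G$ independently, choosing $e$ with probability $R_e/R_G$. Select the epochs that are drawn. If $e$ is drawn $n_e$ times, let $\lambda_e=n_eR_G/(qR_e)$, and let $\lambda_e=0$ if it is not drawn. Then $\sum_{e\in G}\lambda_eR_e=R_G$.

By Hoeffding's inequality [8], the mean of $q$ independent variables in $[0,1]$ exceeds its expectation by $\eta/4$ or more with probability at most $\exp(-q\eta^2/8)$. We apply this to the variables $v_e(K')/R_e$. There are at most $(h+1)^m$ sets $K'$, so by the choice of $q$ we can fix a draw with
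$$\sum_{e\in G}\lambda_ev_e(K')\le\sum_{e\in G}v_e(K')+\eta R_G/4\qquad\text{for all }K'. \tag{7}$$

*Building $J$.* Go through the phases of the selected epochs in order. Apply the induction hypothesis with $(k-1,\eta/4)$ to each body, using as old items those of $O$ and all items put into $J$ so far. Append the resulting subsequence to $J$. Then append the closing item, if there is one, with its own mass. Finally, multiply all masses obtained in epoch $e$ by $\lambda_e$.

We get $|J|\le H(k,\eta)$, and the same count shows that the size condition holds in each recursive call. The total of $\rho'$ lies between $(1-\eta/4)^2R$ and $R$. Neither the last step nor any step with $\rho'_t>0$ is spoiled, so Property 1 follows by induction and (C).

*Property 2.* Fix a path through $J$, which we call the *short path*. Let $\lambda_ea_e$ be its value within the selected epoch $e$. We use two observations.

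First, the short path can be *lifted* to all of $e$. Apply the induction hypothesis to one body after the other, copying the paths to join them, and copy the closing steps. This gives a path through $e$ that starts from the set with which the short path enters $e$. Its value is at least $a_e-\eta R_e/4$, and its last set replaces, outside $O$, the set with which the short path leaves $e$.

Second, a path through $X$ can *prepare* for an epoch. Suppose that it holds $K'\subseteq O$ after the preceding epoch, and that $K'\cup U$ fits, where $U$ consists of items from earlier epochs. During the $m$ idle phases, it keeps $K'$, drops everything else, and collects one new item of the right color for each item of $U$. This is possible because $|U|<m$ and every idle phase contains all colors. It can then copy any path through the epoch that starts from $K'\cup U$. Before the first epoch, $U$ is empty and nothing has to be collected.

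We now construct the path through $X$ group by group. After each group, it holds the same old items as the short path. There are three cases.

- *The group is a single epoch $e$.* Prepare for the lifted path and copy it. The loss relative to the short path is at most $\eta R_e/4$.
- *The group $G$ has several epochs, and the short path holds the same old items $K'$ throughout.* In every epoch of $G$, prepare for an optimal path for $v_e(K')$ and copy it. The lifted path in a selected epoch starts and ends with the old items $K'$, so it holds them throughout. Thus $a_e\le v_e(K')+\eta R_e/4$. By (7), the loss is at most $\eta R_G/2$.
- *The group has several epochs, and the short path drops an old item in it.* Hold only the old items that the short path holds after the group. The loss is at most $\delta$, and this case occurs fewer than $m$ times.

The total loss is at most $\eta R/2+m\delta\le\eta R$. The last group is a single epoch, so the last set is as required. ◀

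### 4.2 Short Predictions Suffice

▶ **Lemma 8.** *If $(\alpha,\beta)$ is achievable for every instance with at most $h$ items, then $(\alpha-6\varepsilon,\beta-6\varepsilon)\in\mathcal R$.*

**Proof.** By Lemma 1(b), it suffices to show that $(\alpha-4\varepsilon,\beta-4\varepsilon)$ is achievable for every filtered instance $P$. We may assume that $P$ has more than $h$ items.

The deterministic algorithms form a closed subset of a product of finite sets. The probability distributions on them therefore form a compact space in the weak topology, and each function $\mathrm{fill}(\cdot,I)$ is continuous. It thus suffices to meet the requirements for $P$ and an arbitrary finite family $\mathcal F$ of nonempty instances.

By the minimax theorem, it is enough to prove the following. For all $\nu,\mu_I\ge0$ with $\nu+\sum_{I\in\mathcal F}\mu_I=1$, some deterministic algorithm $A$ satisfies
$$\nu\,\mathrm{fill}(A,P)+\sum_{I\in\mathcal F}\mu_I\,\mathrm{fill}(A,I)\ \ge\ \nu\alpha+(1-\nu)\beta-4\varepsilon. \tag{8}$$

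Write each $I\in\mathcal F$ as $P_{\le t}Z$, where $t\ge0$ is the length of its longest common prefix with $P$. Let $\rho_t$ be the sum of the $\mu_I$ with this value of $t$. If $\rho_t>0$, let $Z_t$ be the corresponding random suffix, distributed in proportion to the $\mu_I$.

The *credit* of an item of $P$ is the lower endpoint of its class, and the credit of an item of $Z_t$ is its weight. Credits are at most the weights and at least $1-\varepsilon$ times the weights.

Consider the deterministic online algorithms that start from the set $S$ and then read $Z_t$. Let $r_t(S)$ be the maximum, over these algorithms, of
$$\mathbb E\big[\text{credit of the final set}\,/\,\mathrm{opt}(P_{\le t}Z_t)\big].$$
If $\rho_t=0$, let $r_t=0$. These rewards lie in $[0,1]$. They are monotone, because a later item of the same color has the same credit and is no heavier.

Apply Lemma 7 with $X=P$, $O=\emptyset$, $k=N$, and $\eta=\varepsilon$ to the masses $\rho_t$ with $t\ge1$. We obtain $J$ and $\rho'$. Set $\rho'_0=\rho_0$, and let every path hold $S_0=\emptyset$ at time 0.

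Since $|J|\le h$, the pair $(\alpha,\beta)$ is achievable for $J$. The masses $\rho'$ sum to at least $1-\nu-\varepsilon$. By averaging, some deterministic algorithm $A'$ satisfies
$$\nu\,\mathrm{fill}(A',J)+\sum_t\rho'_t\,\mathbb E[\mathrm{fill}(A',J_{\le t}Z_t)]\ \ge\ \nu\alpha+(1-\nu)\beta-\varepsilon .$$

The sets that $A'$ holds on $J$ form a path $(S_t)$. Let $T$ be its last set. If $\rho'_t>0$, then $J_{\le t}$ is complete for $P_{\le t}$. Lemma 1(a) and the definition of $r_t$ then give
$$(1-\varepsilon)^2\,\mathbb E[\mathrm{fill}(A',J_{\le t}Z_t)]\le r_t(S_t).$$
In the same way, $(1-\varepsilon)^2\,\mathrm{fill}(A',J)\le\mathrm{credit}(T)/\mathrm{opt}(P)$. Hence
$$\nu\,\frac{\mathrm{credit}(T)}{\mathrm{opt}(P)}+\sum_t\rho'_tr_t(S_t)\ \ge\ \nu\alpha+(1-\nu)\beta-3\varepsilon .$$

Lemma 7 provides a path through all of $P$ whose value is smaller by at most $\varepsilon$ and whose last set has the same credit as $T$. Let $A$ follow this path as long as the input agrees with $P$. If the input first deviates after $t$ items, $A$ continues with an algorithm that attains the reward $r_t$ for its current set. Weights are at least credits, so $A$ satisfies (8). ◀

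**Proof of Theorem 6.** The inclusion $\mathcal R\subseteq\mathcal R_{h,n,D(n)}$ was observed in Section 2. Let $(\alpha,\beta)\in\mathcal R_{h,n,D(n)}$, and let $P$ be any instance with at most $h$ items.

Lemma 2 rounds $\bar P$ to an instance in $\mathcal I(h,D(n))$, for which (2) has a solution. By the same lemma, this solution gives an algorithm with fill ratio at least $\alpha-2\varepsilon$ on $\bar P$ and at least $\beta-2\varepsilon$ on all coarse instances with at most $n$ items. By Lemma 5, the pair $(\alpha-4\varepsilon,\beta-8\varepsilon)$ is achievable for $P$. Lemma 8 now gives $(\alpha-14\varepsilon,\beta-14\varepsilon)\in\mathcal R$.

It remains to compute an algorithm from a predicted instance $P$ of arbitrary length. Let $h'=|\bar P|$ and $n'=h'+\lceil L\rceil$, and round $\bar P$ by Lemma 2 with length bound $n'$. We have just shown that $(\alpha-14\varepsilon,\beta-14\varepsilon)$ is achievable for every instance, including the rounded one. Hence the corresponding system (2) over $\mathcal I(n',D(n'))$ is feasible, and we can compute a rational solution. Lemma 2 and Lemma 5, the latter with $h'$ in place of $h$, turn this solution into the required algorithm at a further loss of at most $8\varepsilon$. ◀

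## 5 Conclusion and Future Work

We have shown that finite LPs determine the optimal randomized ratio of proportional knapsack with removal, as well as its optimal randomized trade-off between consistency and robustness. In both cases, the error is bounded explicitly, and the LP solutions yield almost optimal algorithms for instances of any length.

Our results do not identify $c^*$ in closed form. If $c^*$ exceeds the bound of roughly 1.26958 from [5], one of the programs (1) certifies this. If the two are equal, a different argument is needed to prove it. Our bound on the number of items is doubly exponential in $1/\varepsilon^3$, and it would have to be reduced drastically before the programs could be solved.

Lemmas 4 and 7 use little about the knapsack problem. They need a bound on the size of a solution, and finitely many colors within which a later item can stand in for an earlier one. It is natural to ask whether they extend to several knapsacks, where tiny items are harder to handle.

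## References

1. Hans-Joachim Böckenhauer, Fabian Frei, and Peter Rossmanith. Removable online knapsack and advice. In *STACS 2024*, volume 289 of LIPIcs, pages 18:1–18:17, 2024.
2. Jeanne Ferrante and Charles Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM Journal on Computing*, 4(1):69–76, 1975.
3. Amos Fiat, Richard M. Karp, Michael Luby, Lyle A. McGeoch, Daniel D. Sleator, and Neal E. Young. Competitive paging algorithms. *Journal of Algorithms*, 12(4):685–699, 1991.
4. Dimitris Fotakis, Laurent Gourvès, Aris Pagourtzis, and Panagiotis Patsilinakos. Leveraging recourse and size bounds for online knapsack with removable items. arXiv:2610.40290, 2026.
5. Matthias Gehnen, Kübra Güven, Valentin Hächler, Dennis Komm, and Richard Královič. Improved results for knapsack with removal. In *MFCS 2026*, volume 386 of LIPIcs, article 51, 2026.
6. Elisabeth Günther, Olaf Maurer, Nicole Megow, and Andreas Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. In *SODA 2013*. arXiv:1204.0897.
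7. Xin Han, Yasushi Kawase, and Kazuhisa Makino. Randomized algorithms for online knapsack problems. *Theoretical Computer Science*, 562:395–405, 2015.
8. Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
9. Kazuo Iwama and Shiro Taketomi. Removable online knapsack problems. In *ICALP 2002*, pages 293–305, 2002.
10. Antoine Lhomme, Nicolas Catusse, and Nadia Brauner. Computational bounds on randomized algorithms for online bin stretching. arXiv:2405.19071, 2024.
11. Carsten Lund and Nick Reingold. Linear programs for randomized on-line algorithms. In *SODA 1994*.
12. Tobias Mömke. A competitive ratio approximation scheme for the $k$-server problem in fixed finite metrics. arXiv:1303.2963, 2013.
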